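\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}
\newcommand{\B}{\mathbf{B}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title[Uniform null-controllability with vanishing viscosity]
{A short proof of uniform null-controllability for transport-diffusion
equations with Neumann conditions under a flushing condition}
\author{Claude}
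\date{Autonomous unpublished manuscript}
\subjclass[2020]{35B25, 35K05, 93B05, 93C20}
\keywords{Carleman estimate, Agmon inequality, vanishing viscosity, cost of control}

\begin{document}

\begin{abstract}
We give short proofs of the two theorems of Et-tahri, B\'arcena-Petisco,
Boutaayamou and Maniar on the null-controllability cost of a transport-diffusion
equation with Neumann conditions, diffusivity $\eps$ and velocity $\B(x,t)$.
Firstly, on a bounded $\mathcal C^2$ domain, let $\B$ be bounded and Lipschitz,
with $\B\cdot\n\ge0$ on the boundary, and let its backward trajectories enter the
control region uniformly (the flushing condition). We show that the cost is bounded
independently of $\eps\in(0,1]$ for large control times. This contains the
tangential statement of those authors, whose hypotheses are in fact incompatible,
and their later theorem for gradient fields. The proof uses one weighted energy
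estimate and one Carleman identity, applied to two weights of unequal slopes.
Secondly, on a bounded Lipschitz domain and for a bounded velocity that is uniformly
Lipschitz in space, we show that the cost explodes exponentially if one backward
trajectory stays in the domain and avoids the closure of the control region.
The control time need not be small.
\end{abstract}

\maketitle

\section{Introduction and main results}

A substance that is carried by a flow and diffuses slowly obeys a
transport-diffusion equation with small viscosity. Diffusion makes such an equation
controllable in any time, but the size of the controls as the viscosity tends to
zero depends on the geometry of the flow.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain (open and connected) with
boundary $\Gamma$ and outward unit normal $\n$, and let $\omega\subset\Omega$ be
open and nonempty. For $T>0$ we write $\Omega_T=\Omega\times(0,T)$,
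$\omega_T=\omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. We consider the system
\begin{equation}\label{s1}
\left\{\begin{aligned}
\partial_ty-\eps\Delta y+\B(x,t)\cdot\nabla y&=h\one_\omega&&\text{in }\Omega_T,\\
\partial_\n y&=0&&\text{on }\Gamma_T,\\
y(\cdot,0)&=y_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
with control $h\in L^2(\omega_T)$, and its adjoint
\begin{equation}\label{s2}
\left\{\begin{aligned}
\partial_t\varphi+\eps\Delta\varphi+\nabla\cdot(\varphi\B)&=0&&\text{in }\Omega_T,\\
(\eps\nabla\varphi+\varphi\B)\cdot\n&=0&&\text{on }\Gamma_T,\\
\varphi(\cdot,T)&=\varphi_T&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}

\begin{definition}
The cost of null-controllability of \eqref{s1} is
\[
\K(\eps,T,\Omega,\omega):=\sup_{\varphi_T\in L^2(\Omega)\setminus\{0\}}
\frac{\|\varphi(\cdot,0)\|_{L^2(\Omega)}}{\|\varphi\|_{L^2(\omega_T)}}.
\]
\end{definition}

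By duality, $\K$ is the least constant such that every $y_0\in L^2(\Omega)$ can be
driven to $y(\cdot,T)=0$ by a control of norm at most $\K\|y_0\|_{L^2(\Omega)}$.
Let $\Phi$ be the flow of $\B$, so that
$\partial_t\Phi(t,t_0,x)=\B(\Phi(t,t_0,x),t)$ and $\Phi(t_0,t_0,x)=x$.

\begin{definition}
Let $T_0\in(0,T)$, $r_0>0$, and let $\Oc\subset\R^d$ be open. The flushing
condition holds for $\Oc$ if\footnote{The definition printed in \cite{E1,E2} has
$\Phi(t,t_0,x_0)$ in place of $\Phi(t,t_0,x)$. This is a misprint: the proofs there
use the form given here.}
\begin{equation}\tag{$\mathcal{FC}$}\label{FC}
\forall x_0\in\overline\Omega,\ \forall t_0\in[T_0,T],\ \exists t\in(t_0-T_0,t_0),\
\forall x\in\overline B(x_0,r_0),\quad\Phi(t,t_0,x)\in\Oc.
\end{equation}
\end{definition}

The first main result is the following.

\begin{theorem}\label{m1}
Assume that:
\begin{enumerate}
\item $\Omega$ is a $\mathcal C^2$ domain and $\omega=\Oc\cap\Omega\neq\varnothing$,
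where $\Oc\subset\R^d$ is open;
\item $\B\in W^{1,\infty}(\R^d\times(0,\infty))^d$;
\item \eqref{FC} holds for $\Oc$, with some $T_0\in(0,T)$ and $r_0>0$;
\item $\B\cdot\n\ge0$ on $\Gamma_T$.
\end{enumerate}
Then, $\Omega$ and $\omega$ being fixed, there are $\rho_0\ge1$ and $C>0$ depending
only on $T_0$, $r_0$ and $\|\B\|_{W^{1,\infty}}$ such that, if $T\ge\rho_0T_0$,
\[
\K(\eps,T,\Omega,\omega)\le C\qquad\text{for all }\eps\in(0,1].
\]
\end{theorem}

The main theorem of Et-tahri, B\'arcena-Petisco, Boutaayamou and Maniar
\cite[Theorem~1.4]{E1} is the case $d\ge2$, $\Oc=\omega\subset\subset\Omega$,
$\B\cdot\n=0$. The sets $\Omega$ and $\omega$ are treated as fixed there too, since
$\rho_0$ is computed from a Carleman constant.

\begin{remark}
The hypotheses of that case cannot all hold, as its authors later observed
\cite[Remark~2]{E2}. Indeed, if $\B\cdot\n=0$, the signed distance $\varrho$ to
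$\Gamma$ satisfies $|\B\cdot\nabla\varrho|\le C|\varrho|$ near $\Gamma$. By
Gr\"onwall's lemma, a trajectory issued from $\Gamma$ stays in $\Gamma$ and never
meets $\omega$. Read literally, \cite[Theorem~1.4]{E1} is thus vacuously true.
Our proof makes no use of this fact. Theorem~\ref{m1} allows both natural ways of
removing the incompatibility, as the next example shows.
\end{remark}

\begin{example}
Let $d=2$ and $x^\perp=(-x_2,x_1)$. The fields below are cut off far from $\Omega$.
The hypotheses of Theorem~\ref{m1} hold, for $T_0$ large and $r_0$ small, in each of
these cases:
\begin{itemize}
\item $\Omega$ is the unit disc, $\B=x+x^\perp$, and $\Oc=\omega\subset\subset\Omega$
contains $0$. Here $\B\cdot\n=1$ and $\B$ is not a gradient.
\item $\Omega=\{1<|x|<2\}$, $\B=x^\perp$, and $\Oc$ is an open sector with vertex $0$.
Here $\B$ is tangential and $\omega$ reaches the boundary.
\end{itemize}
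\end{example}

The second main result concerns a trajectory that escapes the control.

\begin{theorem}\label{m2}
Let $T>0$ be arbitrary, and assume that:
\begin{enumerate}
\item $\Omega$ is a Lipschitz domain;
\item $\B\in L^\infty(0,T;W^{1,\infty}(\Omega)^d)$;
\item for some $x_0\in\Omega$, $\Phi(t,T,x_0)\in\Omega\setminus\overline\omega$ for
all $t\in[0,T]$.
\end{enumerate}
Then there is $C>0$ independent of $\eps$ such that
$\K(\eps,T,\Omega,\omega)\ge\exp(C/\eps)$ for $\eps$ small enough.
\end{theorem}

This is the statement of \cite[Theorem~1.5]{E1}, where the proof assumes in
addition that $T$ is small.

Guerrero and Lebeau \cite{GL} proved results of this type for Dirichlet conditions.
Neumann and Robin conditions were studied by B\'arcena-Petisco \cite{BP} for a
constant velocity, and in \cite{E0} for an autonomous gradient field. The closest
work is \cite{E2}, a revision of \cite{E1}. It proves the uniform bound when
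$\Oc=\omega$, $\B=\nabla f$ with $f\in W^{2,\infty}$, and $\partial_\n f\ge c>0$.
It leaves non-gradient fields open, because of a boundary term in the Carleman
estimate \cite[Remark~2]{E2}. Theorem~\ref{m1} contains that result and removes the
gradient assumption.

As in \cite{GL,E1,E2}, we balance an observability constant $e^{C_1/\eps}$ against
repeated dissipation factors $e^{-C_0/\eps}$. Our contribution is a much shorter
proof of each of these two estimates.
\begin{itemize}
\item \emph{Dissipation.} One explicit weight, obtained by integrating along the
flow, gives the global estimate directly. It replaces the shrinking of $\omega$, the
partition of unity, the auxiliary Dirichlet--Robin problem and the splitting of the
solution in \cite[Sections~2--5]{E1}.
\item \emph{Observability.} We treat the whole first-order part of the conjugated
operator as one vector field. Four integrations by parts then replace the sixteen
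products of \cite[Section~6]{E1}, and there is no local gradient term to remove.
The boundary terms are handled by two weights whose normal slopes are in the ratio
$2:-1$, added with coefficients $1$ and $3$. Their sum is positive whatever
$\B\cdot\n$ is.
\end{itemize}
The Carleman weights and the multiplier method are those of Fursikov and Imanuvilov
\cite{FI}. The use of a second, reflected weight for Neumann and Robin conditions
comes from \cite{FI,CIK}; see also \cite{FGGP}. There, and in \cite{E1}, the slopes
are opposite and the leading boundary terms cancel. We have not seen the unbalanced
version elsewhere. Agmon inequalities were used for this problem in \cite{GL}, and
integration along the flow is the usual way to build an escape function. For
Theorem~\ref{m2} we take the conservation of mass from \cite{E1}, and combine it
with an exponential weight as in Davies \cite{Da} and an $L^1$ interpolation as in
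Nash \cite{Na}.

Historically, the question goes back to Coron and Guerrero \cite{CG} in dimension
one. On the minimal time of uniform controllability, which we do not address, see
Laurent and L\'eautaud \cite{LL} and Koike and Laheurte \cite{KL}.

Section~\ref{S2} builds the escape function, and Section~\ref{S3} recalls the
regularity of solutions. Sections~\ref{S4} and~\ref{S5} prove the dissipation and
Carleman estimates. The theorems are proved in Section~\ref{S6}, and
Section~\ref{S7} lists some open problems. Apart from textbook facts, we quote only
the qualitative regularity results of Section~\ref{S3} and the existence of the
function $\eta$ in Section~\ref{S5}.

\section{A preliminary result on the flushing condition}\label{S2}

\begin{notation}
We reverse time and set, for $t\in[0,T]$,
\[
u(x,t)=\varphi(x,T-t),\qquad b(x,t)=-\B(x,T-t),\qquad D=\partial_t+b\cdot\nabla.
\]
The flow of $b$ is $\Psi(\sigma,t,x)=\Phi(T-\sigma,T-t,x)$. We write $\|\cdot\|$ for
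the norm of $L^2(\Omega)$ and omit the measures in integrals. Until the end of
Subsection~\ref{S61}, $\eps\in(0,1]$, the number $L>0$ bounds $|\B|$ and the
Lipschitz constant of $\B$ in $(x,t)$, and $c,C$ denote positive constants depending
only on $\Omega,\omega,T_0,r_0,L$.
\end{notation}

Condition \eqref{FC} says that, for $t_1\in[0,T-T_0]$ and $x_0\in\overline\Omega$,
there is $\sigma\in(t_1,t_1+T_0)$ with
$\Psi(\sigma,t_1,\overline B(x_0,r_0))\subset\Oc$. The next lemma uses only $t_1=0$.

\begin{lemma}\label{escape}
Assume \eqref{FC}. There are $\Lambda,c_0>0$, depending only on $T_0,r_0,L$, and
$\Lambda$-Lipschitz functions $\chi:\R^d\to[0,1]$ and
$q:\R^d\times[0,T_0]\to[0,\infty)$ such that
\[
\chi=1\ \text{ outside }\Oc,\qquad \chi\,Dq=0\ \text{ a.e.},\qquad
q(\cdot,T_0)=0,\qquad q(\cdot,0)\ge c_0\ \text{ on }\overline\Omega.
\]
\end{lemma}

\begin{proof}
Let $\delta=r_0e^{-LT_0}$ and
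$\zeta=\min\{1,\operatorname{dist}(\cdot,\R^d\setminus\Oc)/\delta\}$. Put
\[
\chi=(1-2\zeta)_+,\qquad a=(2\zeta-1)_+,\qquad
q(x,t)=\int_t^{T_0}a(\Psi(\sigma,t,x))\,d\sigma.
\]
Gr\"onwall's lemma gives
$|\Psi(\sigma,t,x)-\Psi(\sigma,t',x')|\le e^{LT_0}(|x-x'|+L|t-t'|)$ for times in
$[0,T_0]$, so $q$ is Lipschitz. Differentiating along a trajectory, we get $Dq=-a$
wherever $q$ is differentiable. Since $\chi a=0$, only the last property remains.

Let $x_0\in\overline\Omega$, let $\sigma$ be given by \eqref{FC}, and let
$z=\Psi(\sigma,0,x_0)$. The map $\Psi(0,\sigma,\cdot)$ sends $\overline B(z,\delta)$
into $\overline B(x_0,r_0)$. Hence $\overline B(z,\delta)\subset\Oc$ and $a(z)=1$.
The nonnegative function $t\mapsto a(\Psi(t,0,x_0))$ is $(2L/\delta)$-Lipschitz and
takes the value $1$, so $q(x_0,0)\ge\frac12\min\{T_0,\delta/(4L)\}$.
\end{proof}

\section{Well-posedness of the adjoint system}\label{S3}

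In the new variables, \eqref{s2} reads
\begin{equation}\label{FP}
\partial_tu-\eps\Delta u+\nabla\cdot(ub)=0\ \text{ in }\Omega_T,\qquad
\eps\partial_\n u=(b\cdot\n)u\ \text{ on }\Gamma_T,\qquad u(0)=u_0,
\end{equation}
and $\K$ is the supremum of $\|u(T)\|/\|u\|_{L^2(\omega_T)}$. For bounded $b$ and
$u_0\in L^2(\Omega)$, Lions' theorem gives a unique
$u\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$ with $u(0)=u_0$ and
\begin{equation}\label{weak}
\langle\partial_tu,\phi\rangle+\int_\Omega(\eps\nabla u-ub)\cdot\nabla\phi=0
\qquad\text{for all }\phi\in H^1(\Omega)\text{ and a.e.\ }t.
\end{equation}
The map $u_0\mapsto u$ is continuous from $L^2(\Omega)$ to
$\mathcal C([0,T];L^2(\Omega))$.

If $\Omega$ is $\mathcal C^2$, $b$ is Lipschitz and $u_0\in H^1(\Omega)$, then
\begin{equation}\label{reg}
u\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)).
\end{equation}
Indeed, \cite[Theorem~4.2]{ADLO} gives $\partial_tu\in L^2(\Omega_T)$ for data in
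$H^1$ whenever the form is the sum of two parts: one that is symmetric, bounded and
quasi-coercive on $H^1\times H^1$ and Lipschitz in $t$, and one that is bounded on
$H^1\times L^2$ and measurable in $t$. Here they are
$\eps\int_\Omega\nabla u\cdot\nabla\phi-\int_\Gamma(b\cdot\n)u\phi$ and
$\int_\Omega\nabla\cdot(ub)\phi$. Thus $\Delta u\in L^2(\Omega_T)$ and
$\partial_\n u\in L^2(0,T;H^{1/2}(\Gamma))$, and $H^2$ regularity for the Neumann
problem \cite[Chapter~2]{Gr} gives \eqref{reg}. By density, we may assume
\eqref{reg} in Sections~\ref{S4} and~\ref{S5}.

\section{Agmon's inequality and the dissipation result}\label{S4}

In this section the hypotheses of Theorem~\ref{m1} are in force. In particular
$b\cdot\n\le0$.

\begin{lemma}
For every Lipschitz function $w(x,t)$ and a.e.\ $t$,
\begin{equation}\label{agmon}
\frac{d}{dt}\|wu\|^2\le dL\,\|wu\|^2+2\int_\Omega\big(w\,Dw+\eps|\nabla w|^2\big)u^2.
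\end{equation}
\end{lemma}

\begin{proof}
Take $\phi=2w^2u$ in \eqref{weak}. We have
$\nabla u\cdot\nabla(w^2u)=|\nabla(wu)|^2-u^2|\nabla w|^2$ and
$2u\nabla(w^2u)=\nabla(w^2u^2)+2u^2w\nabla w$. Therefore
\[
\frac{d}{dt}\|wu\|^2=2\int_\Omega\big(w\,Dw+\eps|\nabla w|^2\big)u^2
-2\eps\|\nabla(wu)\|^2-\int_\Omega(\nabla\cdot b)w^2u^2+\int_\Gamma(b\cdot\n)w^2u^2,
\]
and $|\nabla\cdot b|\le dL$.
\end{proof}

\begin{proposition}\label{diss}
There is $C_0>0$, depending only on $T_0,r_0,L$, such that for all
$t_1\in[0,T-T_0]$,
\[
\|u(t_1+T_0)\|^2\le C\Big(e^{-C_0/\eps}\|u(t_1)\|^2+\|u\|^2_{L^2(\omega_T)}\Big).
\]
\end{proposition}

\begin{proof}
After a translation in time, $t_1=0$. With $\chi,q$ from Lemma~\ref{escape}, set
\[
g(t)=\frac1{8\Lambda^2(2T_0-t)},\qquad w_1=\chi e^{-gq^2/\eps},\qquad
w=w_1+\frac t{T_0}(1-\chi).
\]
Then $g'=8\Lambda^2g^2$ and $0\le w_1\le w\le1$. We have $\chi\,Dq=0$, and both
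$1-\chi$ and $\nabla\chi$ vanish a.e.\ in $\Omega\setminus\omega$. Hence, a.e.\ in
$\Omega\times(0,T_0)$,
\[
Dw\le-\eps^{-1}g'q^2w_1+C\one_\omega,\qquad
|\nabla w|\le2\eps^{-1}\Lambda gq\,w_1+C\one_\omega,
\]
and so
\[
w\,Dw+\eps|\nabla w|^2\le\eps^{-1}q^2w_1^2\,(8\Lambda^2g^2-g')+C\one_\omega=C\one_\omega.
\]
Moreover $w(\cdot,T_0)=1$, and $w(\cdot,0)\le e^{-g(0)c_0^2/\eps}$ in $\Omega$.
Inequality \eqref{agmon} and Gr\"onwall's lemma give the result with
$C_0=2g(0)c_0^2$.
\end{proof}

\section{Carleman estimate for a general transport}\label{S5}

Neither \eqref{FC} nor the sign of $b\cdot\n$ is used in this section. By
\cite[Lemma~1.1]{FI}, on a bounded $\mathcal C^2$ domain there is
$\eta\in\mathcal C^2(\overline\Omega)$ with
\[
\eta>0\ \text{ in }\Omega,\qquad\eta=0\ \text{ on }\Gamma,\qquad
\nabla\eta\ne0\ \text{ on the compact set }\overline\Omega\setminus\omega.
\]
In particular, $\nabla\eta=-|\nabla\eta|\n\ne0$ on $\Gamma$.

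\begin{proposition}\label{carl}
Let $\Omega$ be a $\mathcal C^2$ domain and let $b$ be bounded and Lipschitz, with
bound $L$. There are $C,C_1>0$, depending only on $\Omega,\omega,L$, such that for
$\eps\in(0,1]$, $0\le t_1\le T-1$ and every solution of \eqref{FP},
\[
\int_{t_1+1/3}^{t_1+2/3}\|u(t)\|^2\,dt\le Ce^{C_1/\eps}\|u\|^2_{L^2(\omega_T)}.
\]
\end{proposition}

\begin{proof}
We may take $t_1=0$. Let $Q=\Omega\times(0,1)$ and $\Sigma=\Gamma\times(0,1)$.

\medskip\noindent\textbf{Step 1: The weights.}
Let $M$ bound the operator norm of $\nabla^2\eta$. Fix $\ell>0$ such that
$4\ell|\nabla\eta|^2>8M+2$ on $\overline\Omega\setminus\omega$, and let
$A=1+e^{2\ell\max\eta}$. For each of the two values $\lambda=2\ell$ and
$\lambda=-\ell$, put
\[
\psi=e^{\lambda\eta}-A\in[-A,-1],\qquad\text{so that}\qquad
\nabla^2\psi=e^{\lambda\eta}\big(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda\nabla^2\eta\big).
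\]
By uniform approximation, choose $\mu\in\mathcal C^1(\overline\Omega)$ such that
$\nu:=\mu-2\Delta\psi$ lies between $(4M+1)|\lambda|e^{\lambda\eta}$ and
$(4M+2)|\lambda|e^{\lambda\eta}$. Then, for all $\xi\in\R^d$,
\begin{align}
\nu|\xi|^2+4\nabla^2\psi(\xi,\xi)&\ge|\lambda|e^{\lambda\eta}|\xi|^2\ge c|\xi|^2,
\label{p1}\\
4\nabla^2\psi(\nabla\psi,\nabla\psi)-\nu|\nabla\psi|^2
&\ge|\lambda|e^{\lambda\eta}|\nabla\psi|^2\big(4|\lambda||\nabla\eta|^2-8M-2\big)
\ge c-C\one_\omega.\label{p2}
\end{align}
The only parameter still free is $s\ge1$ in
\[
\gamma(t)=\frac s{t(1-t)},\qquad\text{which satisfies}\qquad
\gamma\ge4s,\quad|\gamma'|\le\frac{\gamma^2}s,\quad|\gamma''|\le\frac{2\gamma^3}{s^2}.
\]
Below, $c$, $C$ and the constants in $O(\cdot)$ are independent of $s$ and $\eps$.

\medskip\noindent\textbf{Step 2: An identity.}
Let $v=e^{\gamma\psi/\eps}u$ and
\[
X=b+2\gamma\nabla\psi,\qquad Y=\partial_t+X\cdot\nabla,\qquad
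V=\gamma'\psi+\gamma\,b\cdot\nabla\psi+\gamma^2|\nabla\psi|^2.
\]
With $m_0=2(\gamma\Delta\psi+\nabla\cdot b)$ and
$\beta=b\cdot\n+\gamma\partial_\n\psi$, system \eqref{FP} becomes
\[
Sv:=\eps^2\Delta v+Vv=\tfrac\eps2(2Yv+m_0v)\ \text{ in }Q,\qquad
\eps\partial_\n v=\beta v\ \text{ on }\Sigma.
\]
Let $m=\gamma\mu$. The inequality $-xy\le\frac14(x-y)^2$ gives
\begin{equation}\label{upper}
-Sv\,(2Yv+mv)\le\tfrac\eps8(m-m_0)^2v^2\le C\gamma^2v^2.
\end{equation}
We integrate the left-hand side over $Q$. On $\Gamma$, write
$\nabla_\Gamma v=\nabla v-(\partial_\n v)\n$, and note that $X$ and $b$ have the same
tangential part. With
$\nabla X(\xi,\xi)=\sum_{i,j}\partial_iX_j\,\xi_i\xi_j$, integration by parts gives
\begin{align*}
-2\eps^2\int_Q\Delta v\,\partial_tv&=\eps\int_\Sigma(\partial_t\beta)v^2,\\
-2\eps^2\int_Q\Delta v\,X\cdot\nabla v
&=\eps^2\int_Q\big(2\nabla X(\nabla v,\nabla v)-(\nabla\cdot X)|\nabla v|^2\big)\\
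&\quad+\int_\Sigma\big((X\cdot\n)(\eps^2|\nabla_\Gamma v|^2-\beta^2v^2)
-2\eps\beta v\,b\cdot\nabla_\Gamma v\big),\\
-2\int_QVv\,Yv&=\int_Q(YV+V\,\nabla\cdot X)v^2-\int_\Sigma(X\cdot\n)Vv^2,\\
-\int_QSv\,mv&=\int_Q\big(m(\eps^2|\nabla v|^2-Vv^2)+\eps^2v\,\nabla m\cdot\nabla v\big)
-\eps\int_\Sigma m\beta v^2.
\end{align*}
These formulas hold under \eqref{reg}. Indeed, since $\psi\le-1$, every $\gamma^jv$
has the regularity \eqref{reg} on $(0,1)$. A cut-off in $t$, which preserves the
boundary condition, therefore reduces them to $v$ vanishing near $t=0$ and $t=1$.
The last three are then standard, because $X$, $V$ and $m$ are Lipschitz on the
support of $v$. For the first, let a superscript $\tau$ denote the shift
$t\mapsto t+\tau$. Green's formula gives
\[
\eps\int_Q\Delta v\,(v^\tau-v^{-\tau})=\eps\int_Q(v^\tau\Delta v-v\,\Delta v^\tau)
=\int_\Sigma(\beta-\beta^\tau)\,v\,v^\tau,
\]
and we divide by $\tau$ and let $\tau\to0$.

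Adding the four formulas and using \eqref{upper}, we obtain
\begin{equation}\label{id}
\int_QI+\int_\Sigma J\le C\int_Q\gamma^2v^2,
\end{equation}
where
\begin{align*}
I&=(m-\nabla\cdot X)(\eps^2|\nabla v|^2-Vv^2)+2\eps^2\nabla X(\nabla v,\nabla v)
+(YV)v^2+\eps^2v\,\nabla m\cdot\nabla v,\\
J&=(X\cdot\n)\big(\eps^2|\nabla_\Gamma v|^2-(\beta^2+V)v^2\big)
+\eps(\partial_t\beta-m\beta)v^2-2\eps\beta v\,b\cdot\nabla_\Gamma v.
\end{align*}

\medskip\noindent\textbf{Step 3: The interior terms.}
By the bounds on $\gamma$, every term containing $b$, $\gamma'$ or $\gamma''$ is of
relative size $1/s$:
\begin{gather*}
X=\gamma\big(2\nabla\psi+O(1/s)\big),\qquad
\nabla X=\gamma\big(2\nabla^2\psi+O(1/s)\big),\qquad
V=\gamma^2\big(|\nabla\psi|^2+O(1/s)\big),\\
\nabla V=\gamma^2\big(2\nabla^2\psi\,\nabla\psi+O(1/s)\big),\qquad
\partial_tV=O(\gamma^3/s).
\end{gather*}
Let $F=\gamma\eps^2|\nabla v|^2+\gamma^3v^2$. Both $\gamma\eps|v||\nabla v|$ and
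$\gamma^2v^2$ are at most $F/s$. Hence
\[
I=\gamma\eps^2\big(\nu|\nabla v|^2+4\nabla^2\psi(\nabla v,\nabla v)\big)
+\gamma^3\big(4\nabla^2\psi(\nabla\psi,\nabla\psi)-\nu|\nabla\psi|^2\big)v^2+O(F/s).
\]
By \eqref{p1} and \eqref{p2}, $I\ge(c-C/s)F-C\gamma^3v^2\one_\omega$. For $s$ large,
\eqref{id} thus gives
\begin{equation}\label{one}
c\int_Q\gamma^3v^2+\int_\Sigma J\le C\int_{\omega\times(0,1)}\gamma^3v^2.
\end{equation}

\medskip\noindent\textbf{Step 4: The boundary terms.}
On $\Gamma$ we have $\nabla\psi=p\,\n$ with $p=-\lambda|\nabla\eta|$. Therefore
\[
X\cdot\n=\gamma(2p+O(1/s)),\qquad\beta^2+V=\gamma^2(2p^2+O(1/s)),\qquad
\beta=O(\gamma),\qquad\partial_t\beta=O(\gamma^2).
\]
With $G=\gamma\eps^2|\nabla_\Gamma v|^2+\gamma^3v^2$, it follows as in Step~3 that
\[
J=2p\,\gamma\eps^2|\nabla_\Gamma v|^2-4p^3\gamma^3v^2+O(G/s).
\]
Use the index $1$ for $\lambda=2\ell$ and the index $2$ for $\lambda=-\ell$. Then
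$p_1=-2k$ and $p_2=k$, where $k=\ell|\nabla\eta|\ge c$. Since $\psi_1=\psi_2=1-A$ on
$\Gamma$, the functions $v_1$ and $v_2$ have the same trace $v$ and the same
tangential gradient. Consequently, for $s$ large,
\[
J_1+3J_2=2k\,\gamma\eps^2|\nabla_\Gamma v|^2+20k^3\gamma^3v^2+O(G/s)\ge0.
\]

\medskip\noindent\textbf{Step 5: Return to $u$.}
Fix such an $s$, which depends only on $\Omega,\omega,L$. Adding \eqref{one} for
$v_1$ to three times \eqref{one} for $v_2$, we get
\[
\int_Q\gamma^3v_1^2\le C\int_{\omega\times(0,1)}\gamma^3(v_1^2+v_2^2).
\]
On the right, $\gamma^3v_j^2\le\gamma^3e^{-2\gamma}u^2\le u^2$. On the left, for
$t\in(1/3,2/3)$ we have $1\le\gamma\le9s/2$, so
$\gamma^3v_1^2\ge e^{-9sA/\eps}u^2$. This proves the proposition with $C_1=9sA$.
\end{proof}

\section{Proof of main results}\label{S6}

\subsection{Proof of Theorem \ref{m1}}\label{S61}
Let $N=\lceil C_1/C_0\rceil$ and $\rho_0=N+1/T_0$. If $T\ge\rho_0T_0$, then
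$t_2:=T-NT_0\ge1$. By \eqref{agmon} with $w=1$, we have
$\|u(t_2)\|^2\le e^{dL}\|u(t)\|^2$ for $t\in[t_2-1,t_2]$. Proposition~\ref{carl} with
$t_1=t_2-1$ then gives
\[
\|u(t_2)\|^2\le Ce^{C_1/\eps}\|u\|^2_{L^2(\omega_T)}.
\]
Applying Proposition~\ref{diss} $N$ times and using $NC_0\ge C_1$, we conclude that
\[
\|u(T)\|^2\le C\Big(e^{-NC_0/\eps}\|u(t_2)\|^2+\|u\|^2_{L^2(\omega_T)}\Big)
\le C\|u\|^2_{L^2(\omega_T)}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{m2}}\label{S62}
Here $\eps\in(0,1]$, $L$ bounds $|b|$ and $|\nabla b|$, and constants may depend on
everything except $\eps$. Fix $u_0\in L^2(\Omega)$ with $u_0\ge0$ and
$\int_\Omega u_0=1$; its support is specified in Step~1. Testing \eqref{weak} with
the negative part of $u$ and using Gr\"onwall's lemma, we get $u\ge0$. Testing with
$1$, we get
\begin{equation}\label{mass}
\|u(t)\|_{L^1(\Omega)}=1\ \text{ for all }t,\qquad\text{hence}\qquad
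\|u(T)\|\ge|\Omega|^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 1: Little mass reaches $\omega$.}
Let $z(t)=\Phi(T-t,T,x_0)$, so that $z'=b(z,t)$ a.e. Choose $r>0$ such that
$\overline B(z(t),r)\subset\Omega\setminus\overline\omega$ for all $t\in[0,T]$. The
function $f(y)=1-(1-|y|^2/r^2)_+^3$ is $\mathcal C^2$ and equals $1$ for $|y|\ge r$.
For $|y|\le r$ it satisfies $f\ge|y|^2/r^2$ and $|\nabla f|\le6|y|/r^2$. Thus
\[
L|y||\nabla f|+|\nabla f|^2\le Rf\ \text{ on }\R^d,\qquad R=6L+36/r^2.
\]
Let $\theta(x,t)=e^{-Rt}f(x-z(t))$. Since $|b(x,t)-z'(t)|\le L|x-z(t)|$ on
$B(z(t),r)$, we have $D\theta+|\nabla\theta|^2\le0$. Hence $w=e^{\theta/\eps}$
satisfies $Dw+\eps\Delta w\le(\Delta\theta)w\le Cw$. As $\nabla w$ vanishes near
$\Gamma$, \eqref{weak} gives
\[
\frac d{dt}\int_\Omega uw=\int_\Omega u\,(Dw+\eps\Delta w)\le C\int_\Omega uw.
\]
Let $\kappa=e^{-RT}/2$, and take $u_0$ supported in the neighbourhood of $x_0$ where
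$\theta(\cdot,0)\le\kappa$. Since $\theta\ge2\kappa$ on $\omega_T$, Gr\"onwall's
lemma yields
\begin{equation}\label{L1}
\|u(t)\|_{L^1(\omega)}\le Ce^{-\kappa/\eps}\qquad\text{for all }t\in[0,T].
\end{equation}

\medskip\noindent\textbf{Step 2: From $L^1$ to $L^2$.}
Let $H=\|u\|_{L^2(0,T;H^1(\Omega))}$. The space $H^1(\Omega)$ embeds in some
$L^p(\Omega)$ with $p>2$. By H\"older's inequality there is thus $\alpha\in(0,1)$
such that, for $E=\Omega$ and $E=\omega$,
\begin{equation}\label{int}
\|u\|_{L^2(E\times(0,T))}\le CH^{1-\alpha}\sup_t\|u(t)\|_{L^1(E)}^\alpha.
\end{equation}
Testing \eqref{weak} with $u$ gives
$\eps\|\nabla u\|^2_{L^2(\Omega_T)}\le\|u_0\|^2+L^2\eps^{-1}\|u\|^2_{L^2(\Omega_T)}$.
By \eqref{mass} and \eqref{int} with $E=\Omega$, it follows that
\begin{equation}\label{poly}
H\le C\eps^{-1}(1+H^{1-\alpha}),\qquad\text{hence}\qquad H\le C\eps^{-1/\alpha}.
\end{equation}
Now \eqref{L1} and \eqref{int} with $E=\omega$ give
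$\|u\|_{L^2(\omega_T)}\le C\eps^{-1/\alpha}e^{-\alpha\kappa/\eps}$. Together with
\eqref{mass}, this shows that $\K\ge e^{\alpha\kappa/(2\eps)}$ for $\eps$ small
enough.\qed

\section{Open problems}\label{S7}

We end with two questions that the arguments above do not answer.
\begin{itemize}
\item Determine the behaviour of $\K$ when $\B\cdot\n$ is negative somewhere.
Proposition~\ref{carl} still holds, but \eqref{agmon} acquires a boundary term of
the wrong sign. Exponential decay of $\K$, asked for in \cite[Section~8]{E1}, cannot
occur. Indeed, \eqref{mass} and \eqref{poly} do not use the trajectory, and they give
$\K\ge c\,\eps^{1/\alpha}$ for $\eps\in(0,1]$, for every bounded velocity on a
Lipschitz domain.
\item Find the least time for which $\K$ stays bounded under the hypotheses of
Theorem~\ref{m1}. Our value $\rho_0T_0$ comes from constants that we have not tried
to optimize.
\end{itemize}

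\end{document}
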